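# Subtree Raising and the Sample Complexity of Greedy Decision Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** A greedy decision tree needs $\exp(\Omega(d))$ samples to learn the XOR of two out of $d$ binary features, under any pruning rule that returns a rooted subtree. The pruning rule of C4.5 is not of this kind, since it may also *raise* a subtree into the place of its parent. We show that raising changes what greedy trees can learn. With Quinlan's pruning rule, a CART tree learns every sparse Boolean function from subexponentially many samples, and its sample complexity for XOR is $\exp(d^{1/2+o(1)})$. If either child may be raised and the penalty is suitably enlarged, the sample complexity becomes polynomial. For generic sparse models with binary responses it is $\tilde\Theta(d^{\sigma})$, where $\sigma$ is the least number of covariates that must be revealed for the merged-staircase property to hold. Alternating growth with pruning gives $\tilde\Theta(d^{\kappa-1})$, where $\kappa$ is the leap complexity. The splitting criterion is never modified.

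## 1 Introduction

Decision trees are usually fitted in two stages: a large tree is grown greedily, and then it is pruned. Theory has treated the first stage as the one that finds structure and the second as the one that controls variance. We show that pruning can also recover structure that the greedy criterion cannot detect.

### 1.1 Pruning and High-Dimensional Consistency

Tan, Klusowski and Balasubramanian (2024) study sparse regression functions of $d$ uniform binary covariates. They call an estimator *high-dimensional consistent* if its risk vanishes along some sequence with $\log n=o(d)$. Up to genericity, they characterize this property for CART by the merged-staircase property (MSP) of Abbe et al. (2022).

Their basic negative example is XOR, $f^*(\mathbf x)=x_1x_2$. Their Proposition 4.1 states that a greedy tree has expected $L^2$ risk at least $1-\delta$ on XOR whenever $n\le 2^{\delta(d-1)/2-2}$. The reason is that a typical root-to-leaf path contains no relevant covariate. Passing to a rooted subtree only shortens paths, so the bound survives ordinary pruning.

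The pruning stage of C4.5 (Quinlan, 1993) has a second operation, called *subtree raising* or *grafting*. It deletes a split and sends all of that node's observations through the subtree of one child. A point can then meet covariates that were never on its original path. This suggests the following question.

> *How many samples does a greedy tree need when its pruning stage may raise subtrees?*

### 1.2 From Exponential to Polynomial Sample Complexity

We study two rules. *Quinlan's rule* may raise only the child with more observations, and it uses a fixed confidence level. The *two-sided rule* may raise either child, and its penalty grows polylogarithmically. We write $\tilde O$ and $\tilde\Theta$ to suppress powers of $\log d$.

**Theorem 1.1 (Informal).** *Let the covariates be uniform on $\{\pm1\}^d$, let the response be binary and depend on $s$ covariates, and let the tree be grown by CART.*

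- *(Quinlan's rule) Every noiseless target is learned from $\exp(\tilde O(d^{1-2^{1-s}}))$ samples. A noiseless target with no marginal signal requires $\exp(d^{1/2-o(1)})$ samples.*
- *(Two-sided rule) Every target is learned from $\tilde O(d^{s-1})$ samples. For a generic target the sample complexity is $\tilde\Theta(d^\sigma)$, where $\sigma$ is its seed number. No other method of raising and pruning has a smaller exponent.*
- *(Regrowth) If growth and two-sided pruning are alternated, a generic target of leap $\kappa$ has sample complexity $\tilde\Theta(d^{\kappa-1})$.*

The formal statements are Theorems 4.1, 5.1 and 6.1. The seed number, defined in Section 5, is zero exactly when the MSP holds. For XOR, the same grown tree gives three different answers.

| Pruning | Samples needed for XOR |
|---|---|
| Any rooted subtree (Tan et al., 2024) | $\exp(\Omega(d))$ |
| Quinlan's rule | $\exp(d^{1/2+o(1)})$ |
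| Two-sided rule | $\tilde\Theta(d)$ |

### 1.3 Why Raising Helps

On XOR, a node splits on $x_1$ or $x_2$ by accident with probability about $2/d$. Its children then find the other covariate, and the resulting four-leaf tree is correct on the whole cube. The rules differ in how far such an accident can travel.

Under ordinary pruning, a query point benefits only from the roughly $\log n$ nodes on its own path. Under Quinlan's rule, a correct subtree climbs for as long as it belongs to the larger child, so the query benefits from about $\log^2 n$ nodes. Under the two-sided rule, one accident anywhere is enough, and there are $n/\operatorname{polylog}(nd)$ usable nodes. Equating these three counts with $d$ gives the table.

The proofs must account for the dependence between splits. The lower bound for Quinlan's rule must also exclude the gradual spread of partly correct subtrees.

### 1.4 Comparisons with Earlier Work

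Earlier remedies for parity-like targets change how the tree is grown. They include interaction tests (Loh, 2002), reweighting the sample (Page and Ray, 2003), and higher-order splitting criteria (Blanc et al., 2020). Brutzkus et al. (2020) keep a greedy criterion but perturb the covariate distribution.

Raising has been studied experimentally (Esposito et al., 1997; Ruggieri, 2012). Harviainen et al. (2025) show that raising optimally is NP-complete. We know of no earlier sample complexity separation between pruning with and without raising.

Tan et al. (2024) contrast their exponential bound with results for neural networks, which learn XOR from $\tilde O(d)$ samples (Glasgow, 2024) and $k$-parities from $\tilde O(d^{k-1})$ samples (Kou et al., 2024). The two-sided rule matches both bounds. For $\kappa\ge2$, the exponent in Theorem 6.1 is the one that Abbe et al. (2023) conjectured for online SGD.

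## 2 Trees and Pruning Rules

### 2.1 Setting

We observe $n$ independent copies of $(\mathbf X,Y)$, where $\mathbf X$ is uniform on $\{\pm1\}^d$, $Y\in\{\pm1\}$, and
$$\mathbb E\{Y\mid \mathbf X\}=f^*(\mathbf X)=\sum_{S\in\mathcal S}\alpha_S\prod_{j\in S}X_j,\qquad \alpha_S\neq0 .$$
Covariates in $S^*=\bigcup_{S\in\mathcal S}S$ are *relevant*, and $s=|S^*|\ge1$. The model is *noiseless* if $f^*$ takes values in $\{\pm1\}$. The risk of an estimate is $R(\hat f)=\mathbb E_{\mathbf X}(\hat f-f^*)^2$.

The function is fixed while $d\to\infty$. "With high probability" (w.h.p.) means with probability tending to one. The constants $c,K>0$ may change from line to line but do not depend on $n$ or $d$.

A *cell* $C$ is a subcube obtained by fixing a set $J(C)$ of coordinates. Its *depth* is $|J(C)|$, and we put $A(C)=J(C)\cap S^*$. It contains $N(C)$ observations, a count with mean $n_C=n2^{-|J(C)|}$. There are at most $(3d)^D$ cells of depth at most $D$.

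A free covariate $j$ is *undetectable* in $C$ if $\mathbb E\{X_jf^*(\mathbf X)\mid \mathbf X\in C\}=0$. The cell is *stalled* if $f^*$ is nonconstant on it and every free covariate is undetectable.

### 2.2 CART

The *score* of covariate $j$ in $C$ is the impurity decrease
$$\hat\Delta(j;C)=\hat p(1-\hat p)(\bar Y_{C_+}-\bar Y_{C_-})^2,$$
where $C_\pm$ are the two children and $\hat p=N(C_+)/N(C)$. We set the score to $-1$ if a child is empty. Ties are broken by independent uniform *marks*, one for each pair $(j,C)$.

CART (Breiman et al., 1984) splits on the free covariate of highest score. It stops when the responses in a node agree or no covariate separates its observations. Let $\mathsf G(C)$ be the tree grown from $C$. The *heavy* child of a split is the one with more observations, or $C_+$ in case of a tie. The other child is *light*.

A tree $T$ can be placed on any cell whose fixed coordinates it does not use. We write $|T|$ for its number of leaves. Given a cost for leaves, $\operatorname{cost}(T;C)$ is the total cost of the leaves of $T$ placed on $C$.

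### 2.3 Quinlan's Rule

Fix a confidence factor $\beta\in(0,1/2)$; the default in C4.5 is $1/4$. A leaf with $N$ observations, $E$ of them in the minority class, costs $q(N,E)=Nu$, where $u$ solves $\mathbb P\{\operatorname{Bin}(N,u)\le E\}=\beta$.

To prune a tree on $C$, first prune its two subtrees on $C_\pm$, obtaining $T_\pm$. Then choose the cheapest of three candidates on $C$, breaking ties in a fixed order:

1. a single leaf;
2. *raise*: the pruned subtree of the heavy child, placed on $C$;
3. *keep*: the current split followed by $T_+$ and $T_-$.

If the raised tree is chosen, it is pruned again on $C$. Let $\mathsf Q(C)$ be the result of pruning $\mathsf G(C)$. The estimator $\hat f_{\mathsf Q}$ labels the leaves of $\mathsf Q(\{\pm1\}^d)$ by majority. This is the error-based pruning of Quinlan (1993), without the numerical approximations and tolerances of the software.

### 2.4 The Two-Sided Rule

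A leaf $C$ now costs
$$\sum_{\mathbf X_i\in C}(Y_i-\bar Y_C)^2+\lambda\sqrt{N(C)},\qquad \lambda=\log^3(nd).$$
There are four candidates: a single leaf, $T_+$ raised, $T_-$ raised, and keep. We choose the cheapest and do not prune again. Let $\mathsf P(C)$ be the result for $\mathsf G(C)$. The estimator $\hat f_{\mathsf P}$ labels the leaves of $\mathsf P(\{\pm1\}^d)$ by mean responses.

Local square-root penalties of this kind appear in Kearns and Mansour (1998). The rule uses no knowledge of $f^*$ or $s$. On a tree of depth $D\le d$ it takes $O(nD^2)$ operations, compared with $O(ndD)$ for growth.

Under both rules, every leaf of every candidate contains a leaf of the grown tree. It is therefore nonempty.

## 3 Accidental Selection of Relevant Covariates

### 3.1 Regular Cells

For $D\le d$, put $\Lambda=(D+s+3)\log(3d)$. Let $\Omega_D$ be the event that, in every cell $C$ of depth at most $D+s+1$, the number of observations of each class is within $K(\sqrt{n_C\Lambda}+\Lambda)$ of its mean. Call $C$ *regular* if it has depth at most $D$ and $n_C\ge K_0\Lambda$, for a large constant $K_0$.

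**Lemma 3.1.** *The event $\Omega_D$ holds w.h.p. On it, every regular cell $C$ has the following properties.*

1. *The counts of $C$ and of its possible children are within a factor two of their means.*
2. *If $f^*$ is nonconstant on $C$, then CART splits $C$.*
3. *If, in addition, $C$ is not stalled, then the split is on a relevant covariate.*

*Proof.* The first claim follows from Bernstein's inequality and a union bound. On $\Omega_D$, taking $K_0$ large makes the normalized counts, class proportions and scores of regular cells as close as we like to their population values. Only finitely many restrictions of $f^*$ occur, so the nonzero population values are bounded away from zero. ∎

### 3.2 Blind Trees and Challengers

The *blind tree* of $C$ splits every node on its best free *irrelevant* covariate, with no stopping rule. Comparing CART with a tree that cannot see certain columns is the coupling idea of Tan et al. (2024). The blind tree is measurable with respect to the $\sigma$-field $\mathcal G_C$ generated by the responses, the irrelevant columns and their marks, and the columns in $A(C)$.

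A column *wins* at a cell if it beats every free irrelevant covariate there. When CART splits a cell, it uses the blind split unless a relevant column wins.

A *challenger* is a new uniform column in $\{\pm1\}^n$ with new marks. For a set $V$ of cells, let $\pi(V)$ be the probability, over the challenger alone, that it wins somewhere in $V$.

Because $Y$ is binary, we have $\mathbb P\{Y=y\mid\mathbf X\}=(1+yf^*(\mathbf X))/2$. Together with independence of the observations, this gives three facts, all conditional on $\mathcal G_C$.

- **(F1)** If a relevant covariate $j$ is undetectable in $C$, its column restricted to $C$ is distributed as a challenger.
- **(F2)** If $j\ne l$ are two such covariates and $\mathbb E\{X_jX_lf^*(\mathbf X)\mid \mathbf X\in C\}=0$, their restricted columns are independent challengers.
- **(F3)** Wins of relevant columns inside disjoint nodes of the blind tree are independent.

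The next lemma is a sample compression bound in the style of Littlestone and Warmuth (1986).

**Lemma 3.2.** *Let $D\le d/4$. W.h.p., for every cell $C$ of depth at most $D$ and every ancestor-closed set $V$ of $m\le d/4$ nodes of its blind tree,*
$$\pi(V)\le K(D+m)\frac{\log d}{d}.$$

*Proof.* There are at most $(3d)^D(4d)^m$ ways to propose $C$, the shape of $V$, and its split covariates. Fix a proposal. Condition on the responses, the relevant columns, and the columns named in the proposal, with their marks.

Let $p$ be the probability that a challenger beats a proposed covariate at its node. If the proposal is correct, then $p=\pi(V)$, and none of the remaining irrelevant columns beats a proposed covariate. At least $d/3$ such columns remain. Hence the proposal is correct and has $p>x$ with probability at most $e^{-xd/3}$. Take $x=K(D+m)\log(d)/d$ and sum over proposals and over $m\ge1$. ∎

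Along a single path the distribution of $\pi$ can be found exactly. The moment argument below is the one Campi and Garatti (2008) use for random convex programs.

**Lemma 3.3.** *Fix a cell with $d'$ free irrelevant covariates. Descend its blind tree by a fixed rule that specifies, at each depth, a side or the heavy child. Let $V_t$ consist of the first $t\le d'$ nodes. Then*
$$-\log(1-\pi(V_t))\ \overset{\mathrm{law}}{=}\ \sum_{i=0}^{t-1}\frac{E_i}{d'-i},$$
*where the $E_i$ are independent standard exponential variables. In particular, if $t=o(d)$ and $d'\sim d$, then $t/(2d)\le\pi(V_t)\le 2t/d$ with probability at least $1-2e^{-ct}$.*

*Proof.* Add $m$ independent challengers to the pool of irrelevant columns. None wins on $V_t$ exactly when the first $t$ splits made with the enlarged pool use only original columns. The $d'+m$ columns are exchangeable, so
$$\mathbb E(1-\pi(V_t))^m=\prod_{i=0}^{t-1}\frac{d'-i}{d'+m-i}.$$
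These are the moments of $\exp(-\sum_i E_i/(d'-i))$, and moments determine a law on $[0,1]$. The last claim is a Chernoff bound. ∎

## 4 Quinlan's Rule and Boolean Functions

Write $\operatorname{err}(\hat f)=\mathbb P_{\mathbf X}\{\hat f\ne f^*\}$. For functions with values in $\{\pm1\}$, this equals $R(\hat f)/4$.

**Theorem 4.1.** *Suppose the model is noiseless.*

*(a) There is a constant $K$ such that, if $\log n\ge Kd^{1-2^{1-s}}\log^2d$, then $\operatorname{err}(\hat f_{\mathsf Q})\le d^{-2}$ w.h.p.*

*(b) Suppose the whole cube is stalled, and fix $\delta\in(0,1/2)$. If $\log n\le d^{1/2-\delta}$, then*
$$\mathbb E\operatorname{err}(\hat f_{\mathsf Q})\ge \frac{1-|\mathbb EY|}{2}-o(1).$$

*Proof.* See Appendices A and B. ∎

By part (a), $\hat f_{\mathsf Q}$ is high-dimensional consistent for every sparse Boolean function, with neither the MSP nor genericity. The bound in part (b) is the error of the best constant classifier. For XOR we have $s=2$, and the two exponents agree.

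**Remark 4.2.** The lower bound comes from overfitting. With a fixed confidence factor, a tree fitted to noise in high dimension has a very small cost per observation. A raised subtree is judged partly on its sibling's observations, which it has not seen. It can therefore displace an overfitted sibling only when it is almost entirely correct.

## 5 The Two-Sided Rule and the Seed Number

For $A\subset S^*$, let $\operatorname{cl}(A)$ be obtained by repeatedly adding a covariate $j$ whenever $j$ is the only missing element of some $S\in\mathcal S$. For $B\subset S^*$, put
$$\sigma_B(A)=\min\{|F|:F\subset S^*,\ B\subset\operatorname{cl}(A\cup F)\}.$$
This is nonincreasing in $A$ and depends on $A$ only through $\operatorname{cl}(A)$. The *seed number* of $f^*$ is $\sigma=\sigma_{S^*}(\emptyset)$. The MSP says precisely that $\sigma=0$, while a $k$-parity has $\sigma=k-1$.

Call $f^*$ *generic* if, for every cell $C$ and every $S\in\mathcal S$ not contained in $A(C)$, the restriction $f^*|_C$ has a nonzero Fourier coefficient at $S\setminus A(C)$. As in Tan et al. (2024), this excludes only finitely many hyperplanes of coefficients. Parities and linear combinations of disjoint monomials are generic.

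Call a tree *exact* if it splits only on relevant covariates and $f^*$ is constant on its leaves. The leaves of exact trees belong to a fixed family of $3^s$ cells. A tree that is exact w.h.p. and labeled by mean responses thus has risk $O_P(1/n)$.

**Theorem 5.1.** *There are constants $c,K>0$ for which the following hold.*

*(a) If $n\ge d^{s-1}\log^Kd$, the tree of $\hat f_{\mathsf P}$ is exact w.h.p. If $f^*$ is generic, then $n\ge d^{\sigma}\log^Kd$ suffices.*

*(b) Suppose $f^*$ is generic, $\sigma\ge1$, and $n\le d^\sigma/\log^Kd$. Then w.h.p. every tree obtainable from $\mathsf G(\{\pm1\}^d)$ by raising subtrees and replacing subtrees with leaves has risk at least $c$, whatever its leaf labels.*

Part (a) is proved in Appendix C. For part (b), call a split *lucky* if it uses a relevant covariate that is undetectable in the cell being split.

**Lemma 5.2.** *Let $1\le k\le s$ and $n\le d^k/\log^Kd$, with $K$ large. W.h.p., for every cell $C$ with $J(C)\subset S^*$, no path of $\mathsf G(C)$ contains $k$ lucky splits.*

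*Proof.* By Lemma 3.1, w.h.p. all cells of depth $\lceil\log_2n\rceil$ contain $O(\log^2d)$ observations. Each split removes at least one, so all nodes have depth at most $D_1=O(\log^2d)$. By Lemma 3.2, w.h.p. all cells of depth at most $D_1$ have $\pi\le\bar\pi=O(\log^3(d)/d)$.

Every path is followed by some observation $i$. Describe the path by a *script* that lists its relevant covariates and their depths, and designates $k$ of them as lucky. There are $O(D_1^s)$ scripts.

Fix $C$, $i$ and a script. Build cells $C_0=C,C_1,\dots$ by making the scripted splits at the scripted depths and blind splits elsewhere, always taking the side that agrees with $\mathbf X_i$. Let $\mathcal F_t$ be generated by $\mathcal G_C$ and the columns scripted before step $t$, with their marks. Then $C_t$ is $\mathcal F_t$-measurable, and the relevant columns revealed are exactly those in $A(C_t)$.

At a designated step $t$, consider the event that the scripted covariate is undetectable in $C_t$, that $\pi(C_t)\le\bar\pi$, and that the covariate wins. This event belongs to $\mathcal F_{t+1}$. By (F1), its probability given $\mathcal F_t$ is at most $\bar\pi$. All $k$ events therefore occur with probability at most $\bar\pi^k$. A union bound gives $O(nD_1^s\bar\pi^k)=o(1)$. ∎

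*Proof of Theorem 5.1(b).* If a relevant split on $j$ at $C$ is not lucky, then $S\setminus A(C)=\{j\}$ for some $S\in\mathcal S$. The relevant covariates on a path thus lie in the closure of its lucky ones. By Lemma 5.2 with $k=\sigma$, w.h.p. every path omits a relevant covariate.

After any raising or pruning, each path uses a subset of the covariates on some original path. By genericity, $f^*$ is nonconstant on every leaf. Its variance on each leaf is then at least a constant $c>0$. ∎

## 6 Regrowth and Leap Complexity

A single pass needs all of its accidents to lie on one path. Pruning moves each discovery to the top of the tree, where data are plentiful, so it is natural to grow again. Alternating growth and pruning goes back to Gelfand et al. (1991).

Let $T_0$ be a single leaf. Obtain $T_{m+1}$ from $T_m$ by replacing each leaf $C$ with $\mathsf P(C)$, always using the same data and marks.

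The *leap* $\kappa$ of $f^*$ (Abbe et al., 2023) is the least integer for which $\mathcal S$ can be ordered so that each set has at most $\kappa$ elements outside the union of its predecessors.

**Theorem 6.1.** *Let $f^*$ be generic. There are constants $c,K>0$ for which the following hold.*

*(a) If $n\ge d^{\kappa-1}\log^Kd$, then w.h.p. $T_m$ is exact for all $m\ge s$.*

*(b) If $\kappa\ge2$ and $n\le d^{\kappa-1}/\log^Kd$, then w.h.p. $T_m$ has risk at least $c$ for all $m$.*

*Proof.* See Appendix D. ∎

**Example 6.2.** The function $(x_1x_2+x_3x_4+x_5x_6)/3$ has $\sigma=3$ and $\kappa=2$. One pass needs $\tilde\Theta(d^3)$ samples, whereas regrowth needs $\tilde\Theta(d)$.

## 7 Discussion

A fully grown CART tree contains correct fragments long before it predicts well. How many samples it needs depends on how far the pruning stage can move those fragments. For generic targets, the MSP is the first level of two polynomial hierarchies, indexed by the seed number and by the leap.

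Several questions remain open. For $s\ge3$ and targets with no marginal signal, Theorem 4.1 leaves the exponent between $1/2$ and $1-2^{1-s}$. That theorem also covers neither label noise nor the gain ratio criterion with which C4.5 grows its trees. All of our results use binary responses, for which zero marginal correlation implies independence; real-valued responses may have different exponents. Finally, we have not optimized the logarithmic factors, and we make no claim about practical sample sizes.

## A Proof of Theorem 4.1(a)

*Step 1: Properties of the cost.* For $N\ge1$,
$$\max\{E,1/2\}\le q(N,E)\le K(E+1).\tag{1}$$
Indeed, $q\ge E$ because $\operatorname{Bin}(N,E/N)$ has median $E$ and $\beta<1/2$. Also $q\ge N(1-\beta^{1/N})\ge1-\beta$. For the upper bound, if $q\ge2E$ then Chernoff's inequality gives $\beta\le e^{-q/8}$.

Put $\Gamma(C)=\operatorname{cost}(\mathsf Q(C);C)$ and $\gamma(C)=\Gamma(C)/n_C$. By induction on tree size, pruning never increases cost. Hence $\Gamma(C)$ is at most the cost of each candidate. In particular, $\gamma(C)\le2$ for regular cells, and whenever CART splits $C$,
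$$\gamma(C)\le\tfrac12\big(\gamma(C_+)+\gamma(C_-)\big).\tag{2}$$
By (1), the tree $\mathsf Q(C)$ has at most $2\Gamma(C)$ leaves and makes at most $\Gamma(C)$ training errors.

*Step 2: Raising preserves a small cost.* For a tree $T$ with leaves labeled $\pm1$, placed on $C$, let $e(T;C)$ be its number of training errors. For fixed $T$ this is binomial; let $\bar e(T;C)$ be its mean. There are at most $(8d)^m$ labeled trees with $m$ leaves. Chernoff's inequality and a union bound therefore show that w.h.p., for all $T$ and $C$,
$$\max\{e-2\bar e,\ \bar e-2e\}\le K(|T|+|J(C)|)\log d.\tag{3}$$

Suppose CART splits $C$ on an irrelevant covariate, with heavy child $C'$. Let $T=\mathsf Q(C')$, with its majority labels on $C'$. Then $\bar e(T;C)=2\bar e(T;C')$. Applying (3) twice and then (1) gives $\operatorname{cost}(T;C)\le K(\Gamma(C')+d)\log d$. Since $\Gamma(C')\ge1/2$, for large $d$ we obtain
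$$\gamma(C)\le d^2\gamma(C').\tag{4}$$

*Step 3: Setting up the induction.* Let $t_s=1$ and $t_{r-1}=\lceil K_1\sqrt{t_r\,d\log d}\,\rceil$ for $r=s,\dots,2$, where $K_1$ is a large constant. Then $t_r=o(t_{r-1})$ and
$$t_1=O\big((d\log d)^{1-2^{1-s}}\big)=o(d).$$
The hypothesis on $n$ gives $n\ge d^{5t_1}$. We work on $\Omega_{t_1}$, with all cells of depth at most $t_1$ regular.

We claim that for each $r$, w.h.p., every cell $C$ of depth at most $t_r$ with at most $r$ free relevant covariates satisfies
$$\gamma(C)\le d^{-3t_r}.\tag{5}$$
If $f^*|_C$ is constant or equals $\pm x_j$, then $\mathsf G(C)$ has at most two leaves, all pure. Thus $\gamma(C)\le K2^{t_1}/n\le d^{-3t_1}$. This settles $r=1$, and also the constant case for every $r$.

Let $r\ge2$. Call a cell a *hit* if it has depth less than $t_{r-1}$, has at most $r$ free relevant covariates, and is split by CART on one of them. By (2) and the inductive hypothesis, a hit has $\gamma\le d^{-3t_{r-1}}$. If $f^*|_C$ is nonconstant and $C$ is not stalled, then $C$ is a hit. It remains to treat stalled cells.

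*Step 4: Reduction to heavy paths.* Fix a stalled $C$ and a free relevant covariate $j$, and put $h=t_{r-1}-t_r$. Depths in the blind tree are measured from $C$. CART splits every blind node of depth at most $h$, because these nodes are regular and stalled.

The *heavy path* from a blind node is obtained by repeatedly moving to the heavy child. Call the node *rescued* if $j$ wins at some node of depth less than $h$ on its heavy path. That path then contains a hit, and CART agrees with the blind tree above the first hit. By (4), a rescued node has
$$\gamma\le d^{2h}d^{-3t_{r-1}}\le d^{-t_{r-1}}.$$

Let $v_0,v_1,\dots$ be a walk down the blind tree directed by independent fair signs. Let $u$ be the probability, over the signs alone, that none of $v_0,\dots,v_{h-1}$ is rescued. Iterate (2) until the walk reaches a hit, a rescued node, or depth $h$. This gives
$$\gamma(C)\le d^{-t_{r-1}}+2u.\tag{6}$$

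*Step 5: Most walks meet a rescued node.* Put $m=\lfloor h/10\rfloor$. For $t<m$, let $W_t$ consist of the nodes of depths $t+1,\dots,h-1$ on the heavy path from $v_t$. Apply Lemma 3.3 conditionally on the signs. Except with probability $Khe^{-ch}$, for all $t<m$ we have
$$\pi(W_t)\ge\pi(\{v_0,\dots,v_t\}\cup W_t)-\pi(\{v_0,\dots,v_{m-1}\})\ge\frac h{2d}-\frac{2m}d\ge\frac h{4d}.$$

Except with probability $e^{-cm}$, the walk moves to a light child at $m/4$ or more of the steps $t<m$. The corresponding sets $W_t$ lie in disjoint cells. By (F1) and (F3), the conditional probability that $j$ wins in none of them is at most $\exp(-mh/(16d))$. For $K_1$ large, it follows that
$$\mathbb Eu\le Khe^{-ch}+e^{-ch^2/d}\le d^{-7t_r}.$$
By Markov's inequality and a union bound over $(3d)^{t_r}$ cells, w.h.p. $u\le d^{-4t_r}$ for every such $C$. Now (6) implies (5).

*Step 6: Completing the proof.* At the root, (5) gives $\Gamma\le nd^{-3}$. By (3),
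$$\operatorname{err}(\hat f_{\mathsf Q})\le K\Gamma\log(d)/n\le d^{-2}.\qquad∎$$

## B Proof of Theorem 4.1(b)

Fix an integer $r\ge2/\delta$, and put
$$\mu=\frac{1-|\mathbb EY|}2,\qquad\epsilon=2^{-r-1},\qquad\eta=\frac{\mu\epsilon}{200},\qquad N_0=d^{1/2-\delta}\log^2d.$$
Let $H\ge0$ be the least integer with $n2^{-H}\le N_0$. Then $H=O(d^{1/2-\delta})$, and for $D=H$ we have $\Lambda=o(N_0)$.

On $\Omega_H$, cells of depth less than $H$ are regular, and cells of depth $H$ contain at most $2N_0$ observations. Trees grown from these cells therefore end by depth $H+2N_0$.

For a tree $T$, let $a(T)$ be the probability that the path of a uniform point contains a relevant split. On a cell with $A(C)=\emptyset$, every labeling of $T$ has error rate at least $\mu(1-a(T))$. It suffices to show that $\mathbb E\,a(\mathsf Q(\{\pm1\}^d))\to0$.

*Step 1: Overfitted trees are cheap.* We show that w.h.p. every nonempty cell of depth at most $H$ satisfies
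$$\Gamma(C)\le\eta N(C)+K.\tag{7}$$
Fix constants $\theta,M>0$, and call a cell *mixed* if its minority fraction exceeds $\theta$. In a cell with $N$ observations, a separating column $\xi$ has
$$N\hat\Delta\ge\frac1N\Big(\sum_i(Y_i-\bar Y)\xi_i\Big)^2,$$
while for a nonseparating column this sum is zero. By the Berry–Esseen theorem, there are constants $m_0$ and $p>0$ such that a challenger achieves $N\hat\Delta\ge M$ with probability at least $p$ in any mixed cell with $N\ge m_0$. If $N<m_0$, a challenger separates the two classes with probability at least $2^{-m_0}$.

A fixed cell of depth at most $H+2N_0$ has at least $d/2$ free irrelevant columns, which act as independent challengers. There are $e^{o(d)}$ such cells. So w.h.p., in every such mixed cell, CART's split either lowers the residual sum of squares by at least $M$ or has pure children.

Cut $\mathsf G(C)$ at its first unmixed nodes. The resulting tree has at most $N(C)/M$ splits of the first kind, hence at most $2N(C)/M+2$ leaves. It makes at most $\theta N(C)$ errors. Its cost bounds $\Gamma(C)$, by repeated comparison with the leaf and keep candidates. Taking $\theta$ small and $M$ large, (7) follows from (1).

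*Step 2: Only nearly complete subtrees are raised.* Fix sibling cells $C',C''$ of depth at most $H$ that fix no relevant covariate. Put $\nu=n_{C'}>N_0/2$. The tree $T=\mathsf Q(C')$ depends only on the marks and the observations in $C'$. Given these and $N(C'')$, the observations in $C''$ are independent and uniform.

Suppose that $|T|\le6\eta\nu$, $N(C'')\ge\nu/2$ and $a(T)<1-\epsilon$. By Chernoff's inequality, every labeling of $T$ makes at least $\mu\epsilon\nu/4$ errors on $C''$, except with probability
$$2^{6\eta\nu}e^{-\mu\epsilon\nu/16}\le e^{-cN_0}.$$
There are $e^{o(N_0)}$ sibling pairs, so w.h.p. this implication holds for all of them.

By (7), both $\Gamma(C')$ and $\Gamma(C'')$ are at most $3\eta\nu$. Hence $|T|\le6\eta\nu$, and keeping the split costs at most $6\eta\nu<\mu\epsilon\nu/4$. By (1), raising $T$ costs at least its smallest possible number of errors on $C''$. We conclude that, at such a split, $T$ is raised only if $a(T)\ge1-\epsilon$.

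*Step 3: A dominating recursion.* Consider the blind tree of the whole cube, with $\sigma$-field $\mathcal G$. For a node $v$ of depth $H$, let $V_v$ consist of $v$ and those descendants reached only through splits with two nonempty children. Then $|V_v|\le4N_0$. Put $Z(v)=1$ if a relevant column wins in $V_v$, and $Z(v)=0$ otherwise.

For a node $v$ of smaller depth, with heavy child $v'$ and light child $v''$, put
$$Z(v)=\begin{cases}1&\text{if a relevant column wins at }v\text{, or }Z(v')\ge1-\epsilon,\\[2pt] \tfrac12\big(Z(v')+Z(v'')\big)&\text{otherwise.}\end{cases}$$
Step 2 and induction from depth $H$ give $a(\mathsf Q(v))\le Z(v)$.

Let $U_v$ be the heavy path from $v$ to its node $w$ at depth $H$, together with $V_w$. By Lemma 3.2 and (F1), there is a $\mathcal G$-measurable event of probability $1-o(1)$ on which, for every $v$,
$$\mathbb P\{\text{a relevant column wins in }U_v\mid\mathcal G\}\le\rho:=KN_0\frac{\log d}d .$$
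For large $d$ we have $2\rho(H+1)\le d^{-\delta}/2$.

*Step 4: Solving the recursion.* On this event we prove, by induction from depth $H$ upward, that
$$\mathbb P\{Z(v)\ge1-\epsilon\mid\mathcal G\}\le2\rho,\qquad \mathbb E\{Z(v)\mid\mathcal G\}\le2\rho\,(H-|J(v)|+1).\tag{8}$$
Both bounds hold at depth $H$. At smaller depths the second follows from the first, because
$$Z(v)\le\mathbb 1\{Z(v)\ge1-\epsilon\}+\tfrac12\big(Z(v')+Z(v'')\big).$$

For the first bound, suppose $Z(v)\ge1-\epsilon$ although no relevant column wins in $U_v$. Let $w$ be the deepest node on the heavy path with $Z(w)\ge1-\epsilon$. The path ends with the value $Z=0$, and the averaging case applies at $w$ and below it. Therefore
$$Z(w)=\sum_{i\ge1}2^{-i}Z(w_i),$$
where $w_1,w_2,\dots$ are the successive light children along the path from $w$.

Since $Z\le1$ and $\epsilon=2^{-r-1}$, the nodes $w_1,\dots,w_r$ must exist and must all have $Z(w_i)\ge1/2$. They are disjoint. By (F3), Markov's inequality and the inductive hypothesis, this has conditional probability at most $d^{-\delta r}\le d^{-2}$ for each position of $w$. The total probability is at most $\rho+Hd^{-2}\le2\rho$.

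This proves (8). At the root, it gives $\mathbb E\,a(\mathsf Q(\{\pm1\}^d))\le d^{-\delta}+o(1)$. ∎

## C Proof of Theorem 5.1(a)

We work on $\Omega_D$ with $D=\min\{\lceil\log_2n\rceil,d\}$, so that $\Lambda=o(\lambda)$. For a tree $T$ placed on $C$, let $t_L$ be the depth of a leaf $L$ relative to $C$. Define the population *loss* and the *weight* of $T$ by
$$\ell(T;C)=\sum_L2^{-t_L}\big(1-\mathbb E\{Y\mid\mathbf X\in L\}^2\big),\qquad w(T)=\sum_L2^{-t_L/2}\ge1.$$

**Lemma C.1.** *On $\Omega_D$, for large $d$, the following hold at every cell $C$.*

1. *A split is not kept if the loss of keeping it is the average of the losses of the two raised candidates. In particular, $\mathsf P(C)$ has no irrelevant splits.*
2. *If $n_C\ge\lambda^3$, then $\mathsf P(C)$ has the smallest loss among the candidates.*

*Proof.* Suppose first that $n_C<\lambda/4$. Then $N=N(C)<\lambda/2$; for a cell deeper than $D$, apply $\Omega_D$ to a cell of depth $D$ containing it. A single leaf costs at most $N+\lambda\sqrt N$. Any larger tree costs at least
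$$\lambda(1+\sqrt{N-1})\ge\lambda\sqrt N+(2-\sqrt2)\lambda.$$
So $\mathsf P(C)$ is a leaf.

Now let $n_C\ge\lambda/4$. By induction from the leaves, $T_\pm$ use only relevant covariates, so every candidate has depth at most $s+1$. A leaf with class counts $N_\pm$ has residual sum of squares $4N_+N_-/(N_++N_-)$, which is Lipschitz in the counts. Hence, uniformly over cells and candidates,
$$\operatorname{cost}(T;C)=n_C\,\ell(T;C)+\lambda\sqrt{n_C}\,\big(w(T)+o(1)\big).$$

The keep candidate has weight $(w(T_+)+w(T_-))/\sqrt2$. This exceeds the average weight of the raised candidates by at least $\sqrt2-1$. If its loss equals their average loss, as it does for an irrelevant split, then one of them is strictly cheaper. This proves the first claim.

For the second claim, the possible losses form a finite set determined by $f^*$. When $n_C\ge\lambda^3$, the remaining term in the cost is $o(n_C)$. ∎

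We next show that useful accidents occur below every stalled cell. Put
$$\tau=\log^3d,\qquad h_0=\lceil12\log_2\tau\rceil,\qquad h_1=\lfloor\log_2(d/\tau^2)\rfloor,\qquad h=h_0+h_1.$$
For a free relevant covariate $j$ in $C$, let $U(C,j)$ consist of $j$ and the other free covariates $l$ with $\mathbb E\{X_jX_lf^*(\mathbf X)\mid\mathbf X\in C\}\ne0$.

**Lemma C.2.** *W.h.p., the following holds for every stalled cell $C$ of depth at most $2s\log_2d$ and every free relevant $j$. The blind tree of $C$ has a path to a node of relative depth $h-1$ at which $j$ wins. On this path, no relevant covariate outside $U(C,j)$ wins at a relative depth of $h_0$ or more.*

*Proof. Step 1: Most nodes can be won.* Consider the $M=2^h-1\ge d$ blind nodes of relative depth less than $h$. By Lemma 3.2, w.h.p. all of them have $\pi\le\tau/d$, simultaneously for all $C$. We bound the probability that this holds for a given $C$ while more than $M/8$ nodes have $\pi<\tau^{-9}/d$.

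There are at most $d^M$ proposals for the split covariates at these nodes. For a fixed proposal, let $p_v$ be the probability that a challenger beats the proposed covariate at $v$. Condition on the responses and the columns fixed by $C$. Then reveal the proposed columns from the top down, each only within its own node.

No entry is revealed twice, since a covariate can recur only in disjoint nodes. The marks remove ties, so the $p_v$ are independent and uniform on $[0,1]$. Summing over proposals and over exceptional sets of nodes bounds the probability by
$$(2d)^M(\tau/d)^M\tau^{-10M/8}=(2\tau^{-1/4})^M\le2^{-d}.$$

*Step 2: Independent blocks.* Condition on a realization of $\mathcal G_C$ in which all nodes have $\pi\le\tau/d$ and at most $M/8$ have $\pi<\tau^{-9}/d$. Divide the nodes of relative depths $h_0,\dots,h-1$ into the $2^{h_0}$ subtrees rooted at depth $h_0$, which we call blocks. The sum of $\pi$ over a block is at most $1/\tau$. Let $x_b$ be its sum over the bottom level of block $b$.

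By (F1) and (F3), $j$ wins on that bottom level with probability at least $1-e^{-x_b}\ge x_b/2$. By (F2), given this event, each free relevant $l\notin U(C,j)$ wins somewhere in the block with probability at most $1/\tau$. The block therefore supplies the required path with probability at least $x_b/4$.

At least $2^{h-2}$ bottom nodes have $\pi\ge\tau^{-9}/d$, so $\sum_bx_b\ge\tau/8$. The blocks are independent by (F3), and all of them fail with probability at most $e^{-\tau/32}$. There are only $e^{O(\log^2d)}$ pairs $(C,j)$, so a union bound completes the proof. ∎

We treat the two assertions of Theorem 5.1(a) together. Choose a set $B\subset S^*$ and a nonincreasing function $\phi$ in one of two ways:

- for generic $f^*$, take any $B$ and $\phi=\sigma_B$;
- for arbitrary $f^*$, take $B=S^*$ and $\phi(A)=\max\{s-|A|-1,0\}$.

**Proposition C.3.** *Let $0\le k\le s-1$ and $n\ge d^k\log^Kd$, with $K$ large. Put $H=kh_1+sh_0$. W.h.p., every cell $C$ for which $A=A(C)$ satisfies*
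$$|J(C)|+\phi(A)h_1+(s-|A|)h_0\le H\tag{9}$$
*also satisfies*
$$\ell(\mathsf P(C);C)\le\ell_B(C):=\mathbb E\{\operatorname{Var}(Y\mid\mathbf X_{A\cup B})\mid\mathbf X\in C\}.$$

*Proof.* For large $K$ and $d$, we have $H\le2s\log_2d$ and $n2^{-H}\ge\lambda^3$. All cells of depth at most $H$ are then regular, and both parts of Lemma C.1 apply to them. Assume the conclusion of Lemma C.2.

We use induction on $s-|A|$. If $B\subset A$ or $f^*$ is constant on $C$, a single leaf has loss $\ell_B(C)$ and we are done.

Otherwise we find a node $v$ of $\mathsf G(C)$ that is reached through irrelevant splits only and is split on a relevant covariate $l$. We require one of the following:

- (i) its relative depth is less than $h_0$;
- (ii) its relative depth is less than $h_0+h_1$, and $\phi(A\cup\{l\})\le\phi(A)-1$.

If $C$ is not stalled, take $v=C$.

If $C$ is stalled, then $\phi(A)\ge1$. In the generic case this holds because $\operatorname{cl}(A)=A$ does not contain $B$. In the other case it holds because a stalled cell has at least two free relevant covariates.

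Choose $j$ with $\phi(A\cup\{j\})\le\phi(A)-1$. Every $l\in U(C,j)$ has the same property. This is immediate for the second choice of $\phi$, and for the first it follows from $j\in\operatorname{cl}(A\cup\{l\})$. By (9), the nodes on the path given by Lemma C.2 are regular, so CART splits them. Let $v$ be the first of them at which a relevant column wins. It satisfies (i) or (ii).

In either case the children $v_\pm$ satisfy (9). By the inductive hypothesis, keeping the split at $v$ has loss at most
$$\tfrac12\big(\ell_B(v_+)+\ell_B(v_-)\big)\le\ell_B(v)=\ell_B(C).$$
By Lemma C.1, the same bound holds for $\mathsf P(v)$. Raising a tree across an irrelevant split leaves its loss unchanged. Applying Lemma C.1 at each ancestor of $v$ therefore carries the bound up to $C$. ∎

To prove Theorem 5.1(a), apply Proposition C.3 to the whole cube with $B=S^*$ and $k=\phi(\emptyset)\le s-1$. The pruned tree has loss at most $\mathbb E\operatorname{Var}(Y\mid\mathbf X)$, so $f^*$ is constant on its leaves. By Lemma C.1 it has no irrelevant splits. ∎

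## D Proof of Theorem 6.1

*Part (a).* By Lemma C.1, every $T_m$ uses only relevant covariates. Let $C$ be one of its leaves, with $A=J(C)\ne S^*$. In an ordering of $\mathcal S$ that attains the leap, let $B$ be the first set not contained in $A$. Then $1\le|B\setminus A|\le\kappa$, so $\sigma_B(A)\le\kappa-1$.

Condition (9) holds with $k=\kappa-1$, and Proposition C.3 holds w.h.p. for all of the finitely many sets $B$ at once. By genericity, $\ell_B(C)$ is strictly smaller than the loss of a single leaf. Hence $\mathsf P(C)$ has at least one split.

After $s$ rounds, every leaf therefore fixes all of $S^*$. By Lemma C.1, later rounds change nothing.

*Part (b).* Starting from the empty set, repeatedly absorb any $S\in\mathcal S$ that has at most $\kappa-1$ new elements. Call the result $A^*$, and put $O=S^*\setminus A^*$. By the definition of the leap, $O$ is nonempty. Every $S\in\mathcal S$ not contained in $A^*$ has at least $\kappa$ elements in $O$.

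Let $g$ be the sum of the Fourier terms of $f^*$ with $S\subset A^*$. Then
$$\mathbb E\{f^*(\mathbf X)\mid\mathbf X\in L\}=\mathbb E\{g(\mathbf X)\mid\mathbf X\in L\}\quad\text{whenever }|J(L)\cap O|\le\kappa-1.\tag{10}$$

Let $C$ be any cell with $J(C)\subset A^*$. By (10), the first $\kappa-1$ splits on $O$ along a path of $\mathsf G(C)$ would all be lucky. By Lemma 5.2, w.h.p. every such path has at most $\kappa-2$ splits on $O$.

It follows that (10) applies to every leaf of every candidate met while pruning $\mathsf G(C)$. Since $g$ does not depend on the covariates in $O$, keeping a split on $O$ has the average loss of the two raised candidates. By Lemma C.1, no such split is kept, and $\mathsf P(C)$ uses only covariates in $A^*$.

By induction on $m$, the same holds for every $T_m$. Its risk is therefore at least $\sum_{S\in\mathcal S,\,S\not\subset A^*}\alpha_S^2>0$. ∎
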